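# Beating the $(1-\epsilon)^{-1}$ Rate Boost in Cooperative Detection: Limits for Memoryless and Periodic Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two cooperating sensors help a detector test against independence with type-I error at most $\epsilon$. For finite memoryless sources satisfying $X_1\leftrightarrow X_2\leftrightarrow Y$, Hamad, Wigger and Sarkiss showed that variable-length coding is worth a factor $(1-\epsilon)^{-1}$ in both rates. We ask whether this factor can be exceeded.

For memoryless sources with this Markov chain it cannot. Their single-letter exponent remains exact on arbitrary standard Borel alphabets, provided that the rates are positive and $X_1$ is not constant.

It can be exceeded when $X_1$ is i.i.d. and $(X_2,Y)$ is the output of a finite periodic channel of unknown phase. Over this class, with no Markov chain imposed and the second link unconstrained, the largest boost on the first link is exactly $\max\{2,(1-\epsilon)^{-1}\}$. It therefore does not vanish as $\epsilon\to0$. A source of period three beats $(1-\epsilon)^{-1}$ for every $\epsilon<1/3$ even though the Markov chain holds.

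## I. Introduction

Sensors that share a network are often limited by their average traffic rather than by the length of their longest message. It is then natural to ask how much a detection system can gain from messages of varying length.

We study this question in the Stein regime, where the type-I error is at most $\epsilon$ and the type-II error exponent is maximized. Fixed-length coding in this regime goes back to [1], [2], and cooperating sensors were studied in [3]. For one sensor testing against independence, Salehkalaibar and Wigger [4] proved that an expected rate $R$ is as good as a maximum rate $R/(1-\epsilon)$. Hamad, Wigger and Sarkiss [5] considered two sensors, the second of which hears the first. Under the Markov chain
$$X_1^n\leftrightarrow X_2^n\leftrightarrow Y^n, \tag{1}$$
they obtained
$$\theta^*_\epsilon(R_1,R_2)=\theta^*_{\epsilon,\mathrm{Fix}}\Big(\frac{R_1}{1-\epsilon},\frac{R_2}{1-\epsilon}\Big). \tag{2}$$
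Later work treats networks with several detectors and different type-I tolerances [6], [7]. These converses concern finite memoryless sources. The gain always comes from *giving up*: with probability $\epsilon$ the sensors send almost nothing and the detector rejects.

A sensor can also spend its type-I budget on a *bet*. It sends a cheap description that is useful only on an event that it cannot observe. We determine, in three settings, whether betting beats giving up.

- For memoryless sources satisfying (1), it does not, whatever the alphabets (Theorem 1). Converses on general alphabets are available for one fixed-length sensor under bounded-density or Gaussian assumptions [8]. Ours needs no such assumption.
- For periodic sources with an i.i.d. first observation and an unconstrained second link, the largest boost on the first link is $\max\{2,(1-\epsilon)^{-1}\}$ (Theorem 2). At the value $\epsilon=0.07$ used in [5], this is $2$ instead of $1.075$.
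- For $\epsilon<1/3$, the left side of (2) can exceed the right side even under (1), for a finite irreducible Markov source (Theorem 3).

It is classical that an unknown state can make fixed-length performance depend on $\epsilon$ [10]. Theorems 2 and 3 make a different comparison. Both kinds of code have the same $\epsilon$, and both may bet.

*Notation:* Logarithms are binary, $h_{\mathrm b}$ is the binary entropy function, and $\imath$ denotes an information density. We write $X=(X_1,X_2)$ and $\mathbb E[f;E]=\mathbb E[f\mathbb 1_E]$. Probabilities refer to the null hypothesis unless stated otherwise.

## II. System Model

Sensor 1 sends a bit-string $\mathsf M_1$, a function of $X_1^n$, to Sensor 2 and to the detector. Sensor 2 sends a bit-string $\mathsf M_2$, a function of $(X_2^n,\mathsf M_1)$. The detector decides from $(\mathsf M_1,\mathsf M_2,Y^n)$. The observations have law $P_{X^nY^n}$ under $\mathcal H=0$ and law $P_{X^n}P_{Y^n}$ under $\mathcal H=1$. The type-I and type-II error probabilities are $\alpha_n$ and $\beta_n$.

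**Definition 1.** For $\epsilon\in(0,1)$, the exponent $\theta$ is *$\epsilon$-achievable* if there are codes with $\mathbb E[\mathrm{len}(\mathsf M_i)]\le nR_i$ for $i=1,2$, and
$$\limsup_n\alpha_n\le\epsilon,\qquad \liminf_n\tfrac1n\log\tfrac1{\beta_n}\ge\theta .$$
The supremum of such $\theta$ is $\theta^*_\epsilon(R_1,R_2)$. Requiring $\mathrm{len}(\mathsf M_i)\le nR_i$ instead defines $\theta^*_{\epsilon,\mathrm{Fix}}(R_1,R_2)$. The value $R_2=\infty$ leaves the second link unconstrained.

Running a code on a fraction $u<1$ of the samples shows that both exponents satisfy
$$\theta(uR_1,uR_2)\ge u\,\theta(R_1,R_2). \tag{3}$$

**Definition 2.** A source is *periodic* if its alphabets are finite and it is generated as follows. The sequence $X_1^n$ is i.i.d., and the phase $\Omega$ is uniform on $\mathbb Z_N$ and independent of $X_1^n$. Given both, the pairs $(X_{2,t},Y_t)$ are independent with laws $W_{\Omega+t}(\cdot|X_{1,t})$.

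Periodic sources are stationary and ergodic. The case $N=1$ is the memoryless one.

## III. Main Results

For a memoryless source, define
$$\Theta(r_1,r_2)=\sup I(U_1U_2;Y),$$
where the supremum is over kernels $P_{U_1|X_1}$ and $P_{U_2|U_1X_2}$ with $I(U_1;X_1)\le r_1$ and $I(U_2;X_2|U_1)\le r_2$.

**Theorem 1.** Let $(X_1,X_2,Y)$ be memoryless on standard Borel alphabets, with $X_1\leftrightarrow X_2\leftrightarrow Y$ and $X_1$ not almost surely constant. For $R_1,R_2>0$,
$$\theta^*_\epsilon(R_1,R_2)=\Theta\Big(\frac{R_1}{1-\epsilon},\frac{R_2}{1-\epsilon}\Big)\le\theta^*_{\epsilon,\mathrm{Fix}}\Big(\frac{R_1}{1-\epsilon},\frac{R_2}{1-\epsilon}\Big).$$

*Proof:* See Section IV-A for achievability and Section V for the converse. ∎

**Theorem 2.** Let $B(\epsilon)=\max\{2,(1-\epsilon)^{-1}\}$.

(a) For every periodic source, $R_1>0$ and $R_2\in[0,\infty]$,
$$\theta^*_\epsilon(R_1,R_2)\le\theta^*_{\epsilon,\mathrm{Fix}}\big(B(\epsilon)R_1,\infty\big).$$

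(b) For every $\kappa\in(0,B(\epsilon))$, there are a periodic source with binary $Y$ and a rate $R_1>0$ such that
$$\theta^*_\epsilon(R_1,1)\ge1>\theta^*_{\epsilon,\mathrm{Fix}}(\kappa R_1,\infty).$$

*Proof:* See Section VI. ∎

**Theorem 3.** There are a constant $\chi\in(1,3)$ and a source of period three with the following properties. The source is a finite irreducible Markov chain with $Y=X_2$, so (1) holds. For every $\epsilon\in(0,1/3)$, there are $R_1,R_2>0$ with
$$\theta^*_\epsilon(R_1,R_2)>\theta^*_{\epsilon,\mathrm{Fix}}\Big(\frac{R_1}{1-\chi\epsilon},\frac{R_2}{1-\chi\epsilon}\Big).$$

*Proof:* See Section VII. ∎

### A. Comparing Variable-Length with Fixed-Length Coding

**Remark 1.** The converse method of [5] also shows that the fixed-length exponent equals $\Theta$ for every $\epsilon$. That statement is false in the generality of Theorem 1, so a different argument is needed.

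Let $X_1=X_2$ be uniform on $[0,1]$, and let $Y$ be a copy that is erased with probability $\epsilon$. Then $\Theta(R_1,R_2)=(1-\epsilon)(R_1+R_2)$. Yet fixed-length sensors achieve $R_1+R_2$ by sending digits of the first sample only. By Theorem 1, this bet exactly ties with giving up.

**Remark 2.** The factor $2$ has a simple origin. Suppose that one bet loses with probability slightly above $\epsilon$. A fixed-length sensor must then always place two bets. A variable-length sensor needs the second bet only rarely.

**Remark 3.** We do not determine the best common factor for both links of a periodic source when $R_2$ is binding, nor the best $\chi$ in Theorem 3. We also leave open whether (2) holds for finite memoryless sources without (1).

## IV. Achievability Proofs

We use rejection sampling, as in [11]. Let $I=I(U;X_1)<\infty$ and $\eta>0$. The terminals share independent candidates drawn from $P_U^n$. Sensor 1 accepts each candidate with probability $\min\{1,2^{\imath-n(I+\eta)}\}$, where $\imath$ is its information density with $X_1^n$. It sends the index of the first accepted candidate among the first $2^{n(I+2\eta)}$.

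Under $P_{UX_1}^n$, we have $\imath\le n(I+\eta)$ with probability tending to one. Hence the search succeeds with probability tending to one, and the selected pair has law within $o(1)$ of $P_{UX_1}^n$ in total variation. The same procedure works conditionally on a sequence known to all terminals.

### A. Memoryless Sources

Sensor 1 conveys $U_1^n$ in this way, and Sensor 2 conveys $U_2^n$ given $U_1^n$. The detector accepts $\mathcal H=0$ if
$$\sum_t\imath(U_{1,t}U_{2,t};Y_t)\ge n\big(I(U_1U_2;Y)-\eta\big).$$
The type-I error vanishes. For each fixed $(u_1^n,u_2^n)$, the acceptance set has $P_Y^n$-probability at most $2^{-n(I(U_1U_2;Y)-\eta)}$. We may therefore fix all the randomness. Together with (3), this gives $\theta^*_{\epsilon,\mathrm{Fix}}\ge\Theta$ at positive rates.

Since $X_1$ is not constant, there are sets $\mathcal S_n\subseteq\mathcal X_1^n$ whose probabilities tend to any prescribed value. Take this value to be $\epsilon$. As in [4], [5], both sensors send a single flag bit when $X_1^n\in\mathcal S_n$, and the detector rejects. The expected rates shrink by the factor $1-\epsilon$. Another use of (3) completes the achievability part of Theorem 1.

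### B. Periodic Sources

Let $S_t$ be either $X_{2,t}$ or a constant. The first choice corresponds to $R_2=\infty$, and the second to a silent Sensor 2.

A *description* is a finite random variable $U$ generated from $X_1^L$ alone, where $L$ is a multiple of $N$. Its *cost*, and its *gain* in phase $\omega$, are
$$r=\tfrac1LI(U;X_1^L),\qquad g_\omega=\tfrac1LI(US^L;Y^L|\Omega=\omega).$$
Its *failure fraction at level $\theta$* is $\delta=|\{\omega:g_\omega<\theta\}|/N$.

**Lemma 1.** Let $R_1>0$. Let $R_2=\infty$ if $S=X_2$, and let $R_2\geq0$ be arbitrary otherwise. All failure fractions below are at level $\theta$.

(a) If some description has $r\le R_1$ and $\delta\le\epsilon$, then $\theta^*_{\epsilon,\mathrm{Fix}}(R_1,R_2)\ge\theta$.

(b) Suppose that $X_1$ is not constant. If two descriptions and a probability vector $\pi$ satisfy $\sum_j\pi_jr_j\le R_1$ and $\sum_j\pi_j\delta_j\le\epsilon$, then $\theta^*_\epsilon(R_1,R_2)\ge\theta$.

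*Proof:* (a) Treat blocks of length $L$ as letters and convey the sequence of $U$'s by rejection sampling. The detector accepts if, for some $\omega$ with $g_\omega\ge\theta$, both of the following hold:

- the phase-$\omega$ information densities between $(U,S^L)$ and $Y^L$ sum to at least $n(\theta-\eta)$;
- $P_{Y^n}(y^n)\le nP_{Y^n|\Omega=\omega}(y^n)$.

In each such phase, both conditions hold with probability tending to one. Thus $\limsup\alpha_n\le\delta$. For each fixed pair of messages, the acceptance set has $P_{Y^n}$-probability at most $Nn2^{-n(\theta-\eta)}$. Fix the randomness and apply (3).

(b) Sensor 1 chooses between the two codes according to a set $\mathcal S_n$ with probability tending to $\pi_1$, and adds a flag bit. The choice is independent of $\Omega$, so the rates and the type-I errors average. ∎

## V. Converse Proof to Theorem 1

Call $U=(U_1,U_2)$ *admissible* if $U_1\leftrightarrow X_1\leftrightarrow X_2$ and $(U,X_1)\leftrightarrow X_2\leftrightarrow Y$. Its costs are
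$$r_1(U)=I(U_1;X_1),\qquad r_2(U)=I(U_2;X|U_1).$$
As observed in [5], replacing $P_{U_2|U_1X}$ by $P_{U_2|U_1X_2}$ preserves $I(U;Y)$. It does not increase the costs. So $\Theta$ may be computed over admissible pairs.

The function $\Theta$ is concave, nondecreasing, and at most $r_1+r_2$. Let $c+\lambda_1r_1+\lambda_2r_2$, with $\lambda_1,\lambda_2\geq0$, be a supporting plane at $(R_1,R_2)/(1-\epsilon)$. Then
$$J(U):=I(U;Y)-\lambda_1r_1(U)-\lambda_2r_2(U)$$
has supremum $c$ over admissible pairs of finite cost. It suffices to show that every $\epsilon$-achievable $\theta$ satisfies
$$(1-\epsilon)(\theta-c)\le\lambda_1R_1+\lambda_2R_2. \tag{4}$$

We split the information densities into bounded and large values. For the bounded values we condition on acceptance, following [9], [5]. The large values are not stable under this conditioning. We show instead that they are rare, and that rare events cannot contribute to the intercept $c$.

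### A. Two Auxiliary Lemmas

**Lemma 2.** For every $\zeta>0$ there is $\delta>0$ with the following property. If an admissible pair $U'$ of finite cost takes one fixed value with probability at least $1-\delta$, then $J(U')\le\zeta$.

*Proof:* Choose $U$ of finite cost with $J(U)\ge c-\zeta/2$, conditionally independent of $U'$ given $X$. The pair $((U_1,U_1'),(U_2,U_2'))$ is admissible. Each of its costs is at most the sum of the corresponding costs, as one sees by using product reference kernels. Moreover,
$$I(UU';Y)\ge I(U;Y)+I(U';Y)-I(U;U').$$
Hence $J(U')\le\zeta/2+I(U;U')$.

Let $F$ be the event that $U'$ differs from its fixed value. For $\delta\le1/2$, data processing conditionally on $F$ gives
$$I(U;U')\le h_{\mathrm b}(\delta)+\mathbb E\big[D(P_{U|X}\|P_U);F\big].$$
The integrand has finite mean $r_1(U)+r_2(U)$. So the right side tends to zero with $\delta$, uniformly in $U'$. ∎

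**Lemma 3.** Let $V$ be admissible under a law $Q$ whose $(X,Y)$-marginal is the source law. Let $Q_{V_1|X_1}$ and $Q_{V_2|V_1X}$ have densities $2^a$ and $2^b$ with respect to probability kernels $\nu_1(dv_1)$ and $\nu_2(dv_2|v_1)$. Let $g$ satisfy $\int2^{g(v,y)}P_Y(dy)\le1$ for all $v$.

Let $E\subseteq E_1$ be events, with $E$ determined by $(V,X)$ and $E_1$ by $(V_1,X_1)$. Set $U_1=V_1$ on $E_1$ and $U_2=V_2$ on $E$, and let each equal an erasure symbol otherwise. If the expectations below are finite, then $U$ is admissible, has finite cost, and
$$J(U)\ge\mathbb E_Q[g;E]-\lambda_1\big(\mathbb E_Q[a;E_1]+h_{\mathrm b}(Q(E_1))\big)-\lambda_2\big(\mathbb E_Q[b;E]+h_{\mathrm b}(Q(E))\big).$$

*Proof:* Admissibility is immediate. The Donsker–Varadhan inequality, with $g$ replaced by zero on erasures, gives $I(U;Y)\ge\mathbb E_Q[g;E]$.

Bound $r_1(U)$ by the divergence from the reference law that mixes $\nu_1$, with weight $Q(E_1)$, and the erasure symbol. Conditional probabilities of erasure are at most one, so this divergence is at most $\mathbb E_Q[a;E_1]+h_{\mathrm b}(Q(E_1))$. Bound $r_2(U)$ in the same way, using $\nu_2$ and $Q(E)$. ∎

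### B. Single-Letter Variables

Fix codes that achieve $\theta$. Let $Z$ be the indicator of acceptance, let $p_n=\mathbb EZ=1-\alpha_n$, and let $\tilde P=P(\cdot|Z=1)$. For $T$ uniform on $\{1,\dots,n\}$ and independent of everything else, put
$$(X,Y)=(X_T,Y_T),\qquad V_1=(T,\mathsf M_1,X^{T-1},Y^{T-1}),\qquad V_2=\mathsf M_2.$$
The pair $V$ is admissible under $P$. Define
$$a=\imath(V_1;X_1),\qquad b=\imath(V_2;X|V_1),\qquad g=\imath(V;Y).$$
The chain rule and $H(\mathsf M_i)\le nR_i+O(\log n)$ give
$$\mathbb Ea\le R_1+o(1),\qquad\mathbb Eb\le R_2+o(1). \tag{5}$$

Let $F$ be a constant, $V_1$, or $V$. Since $H(Z)\le1$, the chain rule also gives
$$I(Z;XY|F)\le\frac1n,\qquad D(\tilde P_{XY|F}\|P_{XY|F}|\tilde P_F)\le\frac1{np_n}. \tag{6}$$

Write $\mathsf M=(\mathsf M_1,\mathsf M_2)$. Under $\tilde P$ the detector always accepts, so $D(\tilde P_{\mathsf MY^n}\|P_{\mathsf M}P_Y^n)\ge\log(1/\beta_n)$. Also $D(\tilde P_{\mathsf M}\|P_{\mathsf M})\le\log(1/p_n)$. By convexity and (6),
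$$\log\frac{p_n}{\beta_n}\le D(\tilde P_{Y^n|\mathsf M}\|P_Y^n|\tilde P_{\mathsf M})\le nD(\tilde P_{Y|V}\|P_Y|\tilde P_V)\le n\mathbb E_{\tilde P}g+\frac1{p_n}.$$
Therefore
$$\mathbb E[Zg]\ge p_n\theta-o(1). \tag{7}$$

For $\ell\ge2$, let
$$E_1=\{|a|\le\ell\},\qquad E=E_1\cap\{|b|\le\ell^2\}.$$
Each of $a,b,g$ falls below $-s$ with probability at most $2^{-s}$. With (5), this gives $P(|a|>\ell)\le C/\ell$ and $P(|b|>\ell^2)\le C/\ell^2$, where $C$ does not depend on $n$ or $\ell$. Below, $o_\ell$ denotes a term whose limit superior in $n$ tends to zero as $\ell\to\infty$.

### C. Large Information Densities

Apply Lemma 3 under $P$, with both events equal to $E_1^c$. By Lemma 2,
$$\mathbb E[g;E_1^c]\le\lambda_1\mathbb E[a;E_1^c]+\lambda_2\mathbb E[b;E_1^c]+o_\ell .$$

Next consider the admissible pair whose first component is constant and whose second component is $V$. Its log-densities are $0$ and $a+b$. Apply Lemma 3 to this pair, keeping the second component only on $E_1\setminus E$. Lemma 2 gives
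$$\mathbb E[g;E_1\setminus E]\le\lambda_2\mathbb E[a+b;E_1\setminus E]+o_\ell\le\lambda_2\mathbb E[b;E_1\setminus E]+o_\ell,$$
because $\mathbb E[a;E_1\setminus E]\le\ell\cdot C/\ell^2$.

The negative part of $g$ has bounded second moment, so $\mathbb E[Zg;E^c]\le\mathbb E[g;E^c]+o_\ell$. Thus
$$\mathbb E[Zg;E^c]\le\lambda_1\mathbb E[a;E_1^c]+\lambda_2\mathbb E[b;E^c]+o_\ell . \tag{8}$$

### D. Bounded Information Densities

The pair $V$ is admissible under
$$Q=P_X\,\tilde P_{V_1|X_1}\,\tilde P_{V_2|V_1X}\,P_{Y|X_2}.$$
By the chain rule and (6), $D(\tilde P\|Q)\le3/(np_n)$. Hence $\tilde P$ and $Q$ are $o(1)$ apart in total variation.

Let $\tilde a$ and $\tilde b$ be the analogues of $a$ and $b$ under $\tilde P$. We choose versions of the two middle kernels of $Q$ that have densities $2^{\tilde a}$ and $2^{\tilde b}$ everywhere, with respect to $\tilde P_{V_1}$ and $\tilde P_{V_2|V_1}$. Almost surely under $\tilde P$,
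$$\tilde a-a=\log\frac{d\tilde P_{X_1|V_1}}{dP_{X_1|V_1}}-\log\frac{d\tilde P_{X_1}}{dP_{X_1}},\qquad
\tilde b-b=\log\frac{d\tilde P_{X|V}}{dP_{X|V}}-\log\frac{d\tilde P_{X|V_1}}{dP_{X|V_1}}.$$
By (6) and Pinsker's inequality, both differences tend to zero in $\tilde P$-probability. For a sequence $\tau_n\to0$ that decreases slowly enough, the events
$$E_1'=E_1\cap\{|\tilde a-a|\le\tau_n\},\qquad E'=E\cap E_1'\cap\{|\tilde b-b|\le\tau_n\}$$
therefore differ from $E_1$ and $E$ by sets of vanishing $\tilde P$-probability.

Put $\ell'=\ell^2+2\ell$ and
$$g_\ell=\log\big(\ell^{-1}+(1-\ell^{-1})2^{\min\{g,\ell'\}}\big).$$
This function is bounded and satisfies the integral condition of Lemma 3. Since $\mathbb E2^{g-a-b}\le1$, we have $\mathbb E[(g-\ell')^+;E]\le2^{-\ell}$. Hence $\mathbb E[Zg;E]\le\mathbb E[Zg_\ell;E]+o_\ell$.

Apply Lemma 3 under $Q$ to $\tilde a,\tilde b,g_\ell,E_1',E'$, and use $J\le c$. All integrands are bounded for fixed $\ell$. At a cost of $o(1)$, we may thus replace $Q,\tilde a,\tilde b,E_1',E'$ by $\tilde P,a,b,E_1,E$. The binary entropy terms are $o_\ell$. Multiplying by $p_n$ gives
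$$\mathbb E[Zg;E]\le p_nc+\lambda_1\mathbb E[Za;E_1]+\lambda_2\mathbb E[Zb;E]+o_\ell . \tag{9}$$

### E. The Limits $n\to\infty$ and $\ell\to\infty$

It remains to remove $Z$ from the right side of (9). By (6), replacing $Z$ with $\mathbb E[Z|V_1]$ changes $\mathbb E[(1-Z)a;E_1]$ by $o(1)$. From $a\ge(1-2^{-a})\log e$ and $\mathbb E[2^{-a}|V_1]\le1$, we get
$$\mathbb E[a\mathbb 1_{E_1}|V_1]\ge-P(E_1^c|V_1)\log e .$$
Consequently $\mathbb E[Za;E_1]\le\mathbb E[a;E_1]+o_\ell$. Conditioning on $V$ instead gives $\mathbb E[Zb;E]\le\mathbb E[b;E]+o_\ell$.

Adding (8) and (9), and using (5) and (7), we obtain
$$p_n(\theta-c)\le\lambda_1R_1+\lambda_2R_2+o_\ell .$$
Since $\liminf p_n\ge1-\epsilon$, this proves (4). ∎

## VI. Proof of Theorem 2

### A. From Codes to Descriptions

For any test, $P[\imath\le n\theta']\le\alpha_n+2^{n\theta'}\beta_n$, where $\imath$ is the log-likelihood ratio of any data that determine the decision. Hence every $\epsilon$-achievable $\theta$ satisfies, with $S=X_2$,
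$$\limsup_nP\big[\imath(\mathsf M_1S^n;Y^n)\le n\theta'\big]\le\epsilon\quad\text{for all }\theta'<\theta. \tag{10}$$

For fixed-length codes, (10) also holds with $S$ constant and $\theta$ replaced by $\theta-R_2$. Indeed,
$$\imath(\mathsf M_1\mathsf M_2;Y^n)\le\imath(\mathsf M_1;Y^n)-\log P(\mathsf M_2|\mathsf M_1),$$
and the last term exceeds $nR_2+\sqrt n$ with vanishing probability.

**Lemma 4.** Suppose that encoders of expected rate at most $R_1$ satisfy (10) for a periodic source. For every $\eta>0$, there are finitely many descriptions and a probability vector $\pi$ such that, at level $\theta-\eta$,
$$\sum_j\pi_jr_j\le R_1+\eta,\qquad\sum_j\pi_j\delta_j\le\epsilon+\eta .$$
For fixed-length encoders, one description has both $r\le R_1+\eta$ and $\delta\le\epsilon+\eta$.

*Proof:* Let $n$ be a large multiple of $N$. Let $\imath_\omega$ be the information density in (10), computed in phase $\omega$. For any discrete variable $O$, the quantity $\log(P(O|\Omega)/P(O))$ is at most $\log N$, and it is below $-s$ with probability at most $2^{-s}$. Hence $\imath-\imath_\Omega$ is bounded in probability.

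*Concentration.* In phase $\omega$,
$$\imath_\omega=\log P(S^nY^n|\mathsf M_1)-\log P(S^n|\mathsf M_1)-\log P(Y^n).$$
Each term has the form $f=\log P(O^n|M)$, where $M$ is a function of $X_1^n$ and the $O_t$ are independent given $X_1^n$. The Efron–Stein inequality [12] bounds the variance of a function of independent variables by $\sum_t\mathbb E(f-f_t)^2$, for any $f_t$ that does not depend on the $t$-th variable. Let $O_{-t}$ denote all coordinates but the $t$-th, and take $f_t=\log P(O_{-t}|M)$. Then
$$\mathbb E\,\mathrm{Var}(f|X_1^n)\le\sum_t\mathbb E\log^2P(O_t|O_{-t},M)=O(n),$$
because the alphabets are finite. Related variance bounds appear in [13].

Put $\bar\imath_\omega(x^n)=\mathbb E[\imath_\omega|X_1^n=x^n,\Omega=\omega]$ and
$$F(x^n)=\{\omega:\bar\imath_\omega(x^n)<n(\theta-\eta/2)\}.$$
Chebyshev's inequality and (10) give $\mathbb E|F(X_1^n)|/N\le\epsilon+o(1)$.

*Classes.* Partition $\mathcal X_1^n$ according to $F(x^n)$ and to the value $\rho$ of $\min\{\mathrm{len}(\mathsf M_1)/n,\log|\mathcal X_1|\}$, rounded up to a multiple of $\eta/2$. The number of classes is bounded. Discard those of probability less than $1/n$.

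Fix a remaining class, with parameters $(F,\rho)$. Let tildes denote the system conditioned on $X_1^n$ lying in this class. Then $H(\tilde{\mathsf M}_1)\le n\rho+1$. Conditioning changes any marginal law by a divergence of at most $\log n$. So for $\omega\notin F$,
$$I(\tilde{\mathsf M}_1\tilde S^n;\tilde Y^n|\Omega=\omega)\ge\mathbb E\,\bar\imath_\omega(\tilde X_1^n)-2\log n\ge n(\theta-\eta/2)-2\log n .$$

*Return to the i.i.d. source.* Marton's inequality [14] couples a product law with any law at divergence $D$ from it, with expected Hamming distance at most $\sqrt{nD}$. Couple $X_1^n$ and $\tilde X_1^n$ in this way, and let the channel outputs agree wherever the inputs agree.

Take $U=\tilde{\mathsf M}_1$ as a description of $X_1^n$. By Fano's inequality, each of $H(S^nY^n|U)$, $H(S^n|U)$ and $H(Y^n)$ differs by $o(n)$ from its tilde version, in every phase. Thus $U$ has cost at most $\rho+1/n$, and gain at least $\theta-\eta$ outside $F$.

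Use the renormalized class probabilities as weights. For fixed-length encoders, every class has cost at most $R_1+\eta$, and we choose one with the smallest failure fraction. ∎

### B. The Upper Bound

Let $\theta$ be $\epsilon$-achievable, let $\theta'<\theta$, and take $S=X_2$. Failure fractions now refer to level $\theta'$. Let $r^*$ be the infimum of the costs of descriptions with failure fraction at most $\epsilon$.

Consider a description of cost $r$ and failure fraction $\delta<1$. Applying it to a cyclically rotated block translates its set of failing phases in $\mathbb Z_N$. Join $k$ rotated copies, generated independently given $X_1^L$. The cost is at most $kr$, and a phase can fail only if it fails for every copy. For independent uniform rotations, the expected fraction of such phases is $\delta^k$. Therefore
$$r^*\le kr,\qquad\text{where }k\text{ is the least positive integer with }\delta^k\le\epsilon .$$
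Lemma 4 supplies a description with $\delta<1$, so $r^*$ is finite.

Let $\epsilon_0=\min\{2\epsilon,1\}$. If $k=j+1\ge2$, then $2^{1/j}\le1+1/j$ yields
$$\delta>\epsilon^{1/j}\ge(\epsilon_0/2)^{1/j}\ge\epsilon_0\,\frac j{j+1}.$$
Thus $1/k\ge1-\delta/\epsilon_0$, which is also true for $k=1$. It follows that every description, including one with $\delta=1$, satisfies
$$r\ge r^*(1-\delta/\epsilon_0).$$
Average this over the descriptions of Lemma 4 and let $\eta\to0$. The result is
$$R_1\ge r^*(1-\epsilon/\epsilon_0)=r^*/B(\epsilon).$$
Lemma 1(a) and (3) now prove part (a).

### C. Sources That Attain the Bound

Suppose first that $\epsilon\ge1/2$. Let $N=1$, let $X_1=Y$ be a uniform bit, let $X_2$ be constant, and take $R_1=1-\epsilon$. Lemma 1(b), applied to $U=X_1$ and to a constant $U$, gives exponent $1$. Here no gain exceeds its cost. So Lemma 4 bounds the fixed-length exponent by $\kappa R_1<1$.

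Now let $\epsilon<1/2$ and $\kappa<2$. Choose a rational $\delta\in(\epsilon,1/2)$ with
$$\kappa':=\kappa(2-\epsilon/\delta)<2 .$$
Choose $N$ so that $K=(1-\delta)N$ is an integer, and let $m$ be large and even.

**The source.** Sensor 1 observes independent uniform subsets $D_j\subset\{1,\dots,m\}$ of size $m/2$, for $j\in\mathbb Z_N$. We call them *tables*. The bit $Y$ is uniform and independent of them.

In state $z=\Omega+t$, table $j$ is *active* if $z-j\in\{0,\dots,K-1\}$. Sensor 2 observes $z$ and, for each active $j$, a point $w_j$. These points are drawn independently, uniformly from $D_j$ if $Y=1$ and uniformly from its complement if $Y=0$. Any one active table thus lets Sensor 2 compute $Y$.

**The variable-length code.** With probability tending to $\epsilon/\delta$, Sensor 1 bets. At each time $t$ it sends table $t\bmod N$. These tables are all active unless $\Omega$ lies in a set of probability $\delta$. Otherwise, it sends tables $t$ and $t+K$, one of which is active because $2K>N$.

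Sensor 2 forwards the $n$ bits that it computes, or zeros if the bet was lost. The detector accepts if these bits equal $Y^n$. Then $\limsup\alpha_n\le\epsilon$ and $\beta_n=2^{-n}$. A table takes at most $m-1$ bits, so $\theta^*_\epsilon(R_1,1)\ge1$ for
$$R_1=(2-\epsilon/\delta)m .$$

**The fixed-length converse.** Let $0<\eta<\delta-\epsilon$, and suppose that $\theta^*_{\epsilon,\mathrm{Fix}}(\kappa R_1,\infty)>1-\eta$. Lemma 4 gives a description $U$ of cost $r\le\kappa'm+\eta$ and a set $G$ of more than $K$ phases such that
$$H(Y^L|U,X_2^L,\Omega=\omega)\le2\eta L\quad\text{for }\omega\in G. \tag{11}$$

Given $X_1^L$, generate the channel outputs independently for every $\omega\in G$. Let $O_t$ collect all these outputs at time $t$, and put $U_t=(U,O_{-t})$. Then $U_t\leftrightarrow X_{1,t}\leftrightarrow O_t$.

In one phase, the output is conditionally uniform on $2(m/2)^K$ of at most $2m^K$ values. Hence $I(X_{1,t};O_t)\le NK\le N^2$. It follows that
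$$\sum_tI(U_t;X_{1,t})\le\sum_tI(UO^LX_1^{t-1};X_{1,t})\le LN^2+I(U;X_1^L|O^L)\le L(N^2+r). \tag{12}$$

Let $p_{\omega,t}$ be the least probability of error in guessing the phase-$\omega$ bit $Y_t$ from $U_t$ and the phase-$\omega$ observation $X_{2,t}$. It is at most half the corresponding conditional entropy. By (11), its average over $t$ is at most $\eta$.

Draw a second family of tables $X_{1,t}'=(D_j')_j$ from the conditional law of $X_{1,t}$ given $U_t$, independently of $X_{1,t}$. Put
$$d_j=\frac{|D_j\setminus D_j'|}{m/2}.$$
Consider the box $\prod_j(D_j\setminus D_j')$, with the product over the active tables. On this box the correct guess is $1$ for the first family and $0$ for the second. The box has probability $\frac12\prod_jd_j$ under either family. A guessing rule errs at each of its points for one of the two families, so
$$\mathbb E\prod_{j\text{ active}}d_j\le4p_{\omega,t}.$$

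Fix $d\in(0,1/2)$, and call table $j$ *close* if $d_j\le d$. Except with probability
$$q_t=4d^{-K}\sum_{\omega\in G}p_{\omega,t},$$
every phase in $G$ has a close active table at time $t$. A single table is active in only $K<|G|$ phases. So at least two tables are then close. The average of $q_t$ over $t$ is at most $4N\eta d^{-K}$.

For two independent families, the probability that at least two tables are close is at most $N^2(m+1)^22^{-2m(1-h_{\mathrm b}(d))}$. For large $m$, data processing therefore gives
$$I(U_t;X_{1,t})\ge I(X_{1,t};X_{1,t}')\ge(1-q_t)\Big[2m\big(1-h_{\mathrm b}(d)\big)-2\log\big(N(m+1)\big)\Big]-1 .$$
Combining this with (12),
$$\kappa'm+\eta\ge r\ge2m\big(1-4N\eta d^{-K}\big)\big(1-h_{\mathrm b}(d)\big)-O(\log m).$$
Choose $d$ small, then $\eta$ small, and then $m$ large. Since $\kappa'<2$, this is a contradiction, and part (b) follows. ∎

## VII. Proof of Theorem 3

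We construct three bets, each useful in two of the three phases. Any two of them overlap in what they reveal about $Y$, and this overlap outweighs the saving in their joint cost. Hashing terms make it unprofitable to describe only part of a bet.

### A. The Source

Let $\xi,\xi'$ be uniform signs that agree with probability $3/4$. Choose one of them uniformly and pass it through a binary symmetric channel with crossover probability $(1-\tau)/2$. Call the output $y$.

With $\psi(u)=1-h_{\mathrm b}((1-u)/2)$, we have $I(\xi;y)=\psi(3\tau/4)$ and $I(\xi\xi';y)=\frac34\psi(\tau)$. Hence
$$\Delta:=2I(\xi;y)-I(\xi\xi';y)-\tau^2I(\xi;\xi')=\Big(\tfrac3{16}\log e-1+h_{\mathrm b}(\tfrac14)\Big)\tau^2+O(\tau^4).$$
The coefficient of $\tau^2$ exceeds $0.08$. Fix $\tau\in(0,1)$ with $\Delta>0$.

The binary symmetric channel, and hence the channel from $(\xi,\xi')$ to $y$, contracts divergence by the factor $\tau^2$ [15]. In particular $f:=I(\xi;y)-\tau^2\le0$. By the chain rule and convexity, the same factor holds for independent uses of the channel whenever the reference input law is a product law.

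Choose $w>0$ small, then $m$ large, and put
$$k=\Big\lfloor\frac{wm(\Delta-2f)}{1-w}\Big\rfloor\le2m .$$
For $j\in\mathbb Z_3$, let $(C_j,C_j',B_j)$ consist of $m$ independent copies of $(\xi,\xi',y)$, independently across $j$. Define
$$X_1=(C_j,C_j')_{j\in\mathbb Z_3},\qquad A_j=(C_j,C_{j+1}'),\qquad H_j=(\Gamma,\Gamma(A_j)),$$
where $\Gamma$ is an independent uniform function from $\{\pm1\}^{2m}$ to $\{0,1\}^k$.

The channel $W_j$ outputs $B_j$ with probability $w$, and each of $H_j$ and $H_{j-1}$ with probability $(1-w)/2$. Its output $Y^{(j)}$ also contains $j$ and a label identifying the choice. Set $X_2=Y$. Since the state is part of the output, the source is a finite irreducible Markov chain.

We use the collision bound from privacy amplification [16]. If $A$ is independent of $\Gamma$ and its largest probability is at most $q$, then
$$H(\Gamma(A)|\Gamma)\ge-\log(2^{-k}+q). \tag{13}$$
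Each $A_j$ is uniform on $2^{2m}$ values. So both $I(A_j;Y^{(j)})$ and $I(A_j;Y^{(j+1)})$ are at least
$$\theta_0:=wmI(\xi;y)+\tfrac{1-w}2(k-1).$$

### B. Descriptions That Work in All Phases

Let
$$\phi(r)=\max_{I(U;X_1)\le r}\ \frac13\sum_jI(U;Y^{(j)}),$$
where $U$ is finite and generated from $X_1$. This function is continuous, concave and nondecreasing.

**Lemma 5.** For small $w$ and large $m$, we have $\phi(3m)<\theta_0$.

*Proof:* Let $I(U;X_1)\le3m$, and define the random set
$$\mathcal K=\{j:P(A_j|U)\ge2^{-k}\}.$$
Given $U=u$ and $j\notin\mathcal K$, the largest probability of $A_j$ is at most $2^{-k}/q_u$, where $q_u=P(j\notin\mathcal K|U=u)$. By (13),
$$I(U;H_j)\le k-\mathbb E\big[q_U(k-1+\log q_U)\big]\le kP(j\in\mathcal K)+2. \tag{14}$$

Let $U'=(U,\mathcal K,A_{\mathcal K})$. Given $U$, it takes at most $8\cdot2^{3k}$ values. Hence $I(U';X_1)\le3m+3k+3$.

Write $\mathbf B=(B_0,B_1,B_2)$. For a fixed $\sigma\subseteq\mathbb Z_3$, put
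$$\Lambda_\sigma=\log\frac{P(\mathbf B|A_\sigma)}{P(\mathbf B)}-\tau^2\log\frac{P(X_1|A_\sigma)}{P(X_1)} .$$
The law of $X_1$ given $A_\sigma$ is a product over the $3m$ sign pairs. For each value of $U'$, apply the contraction inequality to the posterior of $X_1$, with this product law for $\sigma=\mathcal K$ as reference. Averaging gives
$$I(U';\mathbf B)-\tau^2I(U';X_1)\le\mathbb E\Lambda_{\mathcal K}.$$

Revealing one sign of a pair contributes $f$ to $\mathbb E\Lambda_\sigma$, and revealing both contributes $2f-\Delta$. Exactly $\binom{|\sigma|}2$ of the three groups have both signs revealed. Therefore
$$\mathbb E\Lambda_\sigma=m\Big(2f|\sigma|-\Delta\tbinom{|\sigma|}2\Big).$$
Each $\Lambda_\sigma$ is a sum of $3m$ independent bounded variables, and there are only eight sets $\sigma$. So, uniformly in $U$,
$$\mathbb E\Lambda_{\mathcal K}\le m\,\mathbb E\Big[2f|\mathcal K|-\Delta\tbinom{|\mathcal K|}2\Big]+O(\sqrt m).$$

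The $B_j$ are independent, so $\sum_jI(U;B_j)\le I(U';\mathbf B)$. Using (14) and the definition of $k$,
$$\begin{aligned}
\sum_jI(U;Y^{(j)})&=w\sum_jI(U;B_j)+(1-w)\sum_jI(U;H_j)\\
&\le3w\tau^2(m+k)+wm\Delta\,\mathbb E\Big[|\mathcal K|-\tbinom{|\mathcal K|}2\Big]+O(\sqrt m)\\
&\le3w\tau^2(m+k)+wm\Delta+O(\sqrt m).
\end{aligned}$$
On the other hand,
$$3\theta_0=3w\tau^2m+\tfrac32wm\Delta-O(1).$$
The difference is at least $\frac12wm\Delta-3w\tau^2k-O(\sqrt m)$. Since $k=O(wm)$, it is positive for small $w$ and large $m$. ∎

### C. Comparing the Two Exponents

Take $S$ constant. Since $I(X_1;Y^{(j)})\ge\theta_0$ for all $j$, there is a least rate $r_0$ with $\phi(r_0)\ge\theta_0$. Lemma 5 gives $r_0>3m$.

We use two descriptions with $L=3$. The first applies an optimizer of $\phi(r_0)$ independently to each letter. It has cost at most $r_0$ and fails in no phase at level $\theta_0$. The second reveals $A_{t\bmod3}$ at time $t$. It has cost $2m$ and can fail only when $\Omega=2$.

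For $\epsilon<1/3$, give the second description weight $3\epsilon$. Lemma 1(b) yields $\theta^*_\epsilon(R_1,R_2)\ge\theta_0$ for every $R_2\ge0$ and
$$R_1=r_0(1-\chi_0\epsilon),\qquad\chi_0=3\Big(1-\frac{2m}{r_0}\Big)\in(1,3).$$

For fixed-length codes with $\epsilon<1/3$, Lemma 4 provides a description that fails in no phase. For any description, the auxiliaries $U_t=(U,X_1^{t-1})$ and the concavity of $\phi$ give $\frac13\sum_\omega g_\omega\le\phi(r)$. By the form of (10) for constant $S$,
$$\theta^*_{\epsilon,\mathrm{Fix}}(r_1,r_2)\le\phi(r_1)+r_2 .$$

Fix $\chi\in(1,\chi_0)$. Then $R_1/(1-\chi\epsilon)<r_0$, so $\phi(R_1/(1-\chi\epsilon))<\theta_0$. Every sufficiently small $R_2>0$ now satisfies the inequality of Theorem 3. ∎
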